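# Geometry of Long-Tailed Contrastive Representations: A Short Proof of the One-vs-All Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

On balanced data, the supervised contrastive loss arranges the classes on a regular simplex. Class imbalance breaks this symmetry. Yi et al. (2025) described the minimizers when all classes but one have the same size, and found the imbalance factor at which the tail classes merge. We give a short, self-contained proof of their full theorem. We subtract the claimed minimum from the loss and split the difference into three nonnegative terms. The tools are one application each of Jensen's inequality and the Cauchy–Schwarz inequality, together with the intermediate value theorem. No derivative is needed, and the whole optimal configuration follows from one equality condition. The same argument shows that the head size at which the tail collapses to the opposite pole depends only on the total number of tail samples, even when the tail classes have unequal sizes.

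## 1 Introduction

The *supervised contrastive loss* (SC loss) of Khosla et al. (2020) attracts features of the same class and repels features of different classes. For balanced data, its minimizers place each class at one vertex of a regular simplex (Graf et al., 2021).

Long-tailed data behave differently. Yi et al. (2025, Theorem 2) study one *head class* and $K-1$ *tail classes* of equal size. As the head grows, the tail centers form a shrinking simplex opposite to it, and at an explicit threshold they coincide. The proof uses five lemmas. It passes from samples to class centers, from centers to two angles, and from two angles to one. It then proves that the remaining function is convex by estimating its second derivative.

These reductions can be avoided. We compare an arbitrary configuration directly with the claimed optimum, using the softmax weights of the latter. The paper makes two contributions:

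- It proves the theorem of Yi et al. from a single identity, Eq. (7), and two short computations. This covers the sharp bound, all equality conditions, the four regimes and the exact threshold, under the original hypotheses.
- It extends the exact collapse threshold to tail classes of unequal sizes.

## 2 Related Work

### 2.1 Optimal Representations for Balanced Data

Graf et al. (2021) use Jensen's inequality to reduce the SC loss to sums of inner products. Fang et al. (2021) and Zhu et al. (2021) linearize softmax losses with Jensen weights tuned to the regular simplex. We borrow this device and tune the weights to an asymmetric configuration.

### 2.2 Optimal Representations for Imbalanced Data

*Convex relaxation* is the main alternative to the argument of Yi et al. Thrampoulidis et al. (2022) and Hong & Ling (2024) use optimality conditions of convex programs to identify the optimal geometry for max-margin and cross-entropy training.

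For the SC loss with features in $\mathbb R^h$, Behnia & Thrampoulidis (2024) prove uniqueness and block symmetry of the optimal Gram matrix, for $h>K$ and under a condition on the temperature. Vock et al. (2026, Theorem 3.13) obtain uniqueness, within-class collapse and symmetry for $h\ge K$ at every temperature. These results allow more general class sizes. They do not locate the angles under imbalance, give the threshold, or cover $h=K-1$.

Nguyen et al. (2026) treat losses with independently sampled negatives, and give a sufficient condition for equiprobable minority classes to collapse. Jeong et al. (2026) give a necessary condition for the regular simplex to be optimal.

Our inequality is a first-order optimality certificate, and its coefficients $p_{ij}-q_{ij}$ appear in the gradient computed by Behnia & Thrampoulidis. From Yi et al. we keep the three test points, the monotonicity in the imbalance factor and the quadratic in Lemma 1. They also expand the squared norm of the tail mean for symmetric configurations, which Lemma 2 does for arbitrary ones. No result of these papers is assumed below.

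## 3 Theoretical Analysis: Minimizers of the SC Loss

### 3.1 Preliminaries

The indices $1,\dots,N$ are partitioned into classes $B_1,\dots,B_K$ of sizes $N_k\ge2$. A configuration is a tuple $Z=(z_1,\dots,z_N)$ of unit vectors in $\mathbb R^h$. As in Yi et al., there is one batch and the temperature is $1$.

**Definition 1** (SC loss).

$$\mathcal L_{\rm SC}(Z)=-\sum_{k=1}^K\sum_{i\in B_k}\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\log\frac{e^{\langle z_i,z_j\rangle}}{\sum_{l\ne i}e^{\langle z_i,z_l\rangle}}.\tag{1}$$

**Definition 2** (Equidistant and regular simplex). *A family of $r\ge2$ unit vectors is an equidistant simplex with angle $\theta$ if all its pairwise inner products equal $\cos\theta$. It is regular if $\cos\theta=-1/(r-1)$.*

A regular simplex with $r$ vertices exists in dimension $r-1$: center and normalize the standard basis of $\mathbb R^r$.

### 3.2 Optimal Representation Configuration

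**Balanced data.** We first recall the symmetric case, which our argument also covers.

**Theorem 1** (Graf et al., 2021). *Let $3\le K\le h+1$ and $N_k=N/K$ for all $k$. Then*

$$\mathcal L_{\rm SC}(Z)\ge N\log\Big(\frac NK-1+\frac{N(K-1)}K\,e^{-K/(K-1)}\Big).$$

*Equality holds exactly when each class is a single point and these points form a regular simplex.*

**Imbalanced data.** Now let $N_1=a_1=\rho a_2$ and $N_2=\dots=N_K=a_2$. Write $M=(K-1)a_2$ for the number of tail samples, and define

$$f(x,y)=a_1\log\big(a_1-1+Me^{x-1}\big)+M\log\big(a_2-1+(K-2)a_2e^{y-1}+a_1e^{x-1}\big),$$

$$b_1=(1+e^{-2}-2e^2)M-2,\qquad b_2=8(1+e^{-2})M(M-e^2),\qquad R=\frac{-b_1+\sqrt{b_1^2+b_2}}{2(1+e^{-2})a_2}.\tag{2}$$

**Theorem 2** (Yi et al., 2025). *Let $3\le K\le h+1$, $a_2\ge4$ and $a_1>1$. There is a unique pair of angles $\theta_1,\theta_2\in[0,\pi]$ such that*

$$\cos\theta_2=\frac{(K-1)\cos^2\theta_1-1}{K-2}\tag{3}$$

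*and every configuration satisfies*

$$\mathcal L_{\rm SC}(Z)\ge f(\cos\theta_1,\cos\theta_2).\tag{4}$$

*The bound is attained. Equality holds if and only if there are unit vectors $\bar z_1,\dots,\bar z_K$ such that:*

- *(A1) $z_i=\bar z_k$ for every $k$ and every $i\in B_k$;*
- *(A2) $\bar z_2,\dots,\bar z_K$ form an equidistant simplex with angle $\theta_2$;*
- *(A3) $\langle\bar z_1,\bar z_k\rangle=\cos\theta_1$ for every $k\ge2$.*

*With $\theta_*=\arccos(-1/(K-1))$, the four regimes are:*

- *(Case 1) If $\rho<1$, then $\pi/2<\theta_1<\theta_*$.*
- *(Case 2) If $\rho=1$, then $\theta_1=\theta_*$.*
- *(Case 3) If $1<\rho<R$, then $\theta_*<\theta_1<\pi$.*
- *(Case 4) If $\rho\ge R$, then $\theta_1=\pi$ and $\theta_2=0$.*

The proof is in Appendix A.1.

**Remark 1.** The statement in Yi et al. prints the extreme angles as $0$ and $-\pi$. We use the unsigned ranges given in their Appendix A.2.

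**Remark 2.** For fixed $K$ and $a_2$, the angle $\theta_1$ strictly increases and $\theta_2$ strictly decreases with $\rho$, until $\rho$ reaches $R$ (Appendix A.2).

**Unequal tail classes.** Case 4 does not require the tail classes to have the same size.

**Proposition 1.** *Let $K\ge3$ and $h\ge2$, and let the sizes $N_k\ge2$ be arbitrary, subject to $M:=N-N_1\ge8$. Define $b_1,b_2$ by Eq. (2). Call a configuration antipodal if all head features equal some $v$ and all tail features equal $-v$. Antipodal configurations minimize the SC loss if and only if*

$$N_1\ge\frac{-b_1+\sqrt{b_1^2+b_2}}{2(1+e^{-2})}.$$

*In that case there are no other minimizers.*

The proof is in Appendix A.3.

**Numerical example.** With $100$ tail samples, divided in any way among two or more classes of size at least two, the optimum is antipodal exactly when $N_1\ge1217$.

## 4 Method

Theorem 2 asserts that each class collapses and that the centers are symmetric. Proving these facts one after another requires a chain of inequalities, each with its own equality condition.

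We instead fix the claimed inner products $c_{ij}$ and study the errors $d_{ij}=\langle z_i,z_j\rangle-c_{ij}$. The excess loss is the sum of a Jensen gap, a within-class term and a between-class term. The first two are always nonnegative. The third is nonnegative once $\theta_1$ satisfies a scalar condition, and locating that angle gives the four regimes.

At equality, the Jensen gap forces each row of errors to be constant, and the within-class term puts a zero in each row. Hence all errors vanish, which gives (A1)–(A3) at once.

## 5 Conclusion

The one-vs-all geometry of the SC loss follows from a direct comparison with the optimal configuration. The same comparison gives the exact threshold for antipodal collapse with unequal tail classes. We do not determine the optimal angles for unequal tail classes below that threshold.

# A Appendix

## A.1 Proof of Theorem 2

Put $m=K-1$. For $x\in[-1,1]$, define

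$$y=\frac{mx^2-1}{m-1},\qquad H=a_1-1+Me^{x-1},\qquad T=a_2-1+(m-1)a_2e^{y-1}+a_1e^{x-1},\tag{5}$$

so that $f(x,y)=a_1\log H+M\log T$. Also define the continuous function

$$\phi(x)=a_1\Big(1+\frac TH\Big)+2Mxe^{y-x}.\tag{6}$$

All pairs $(i,j)$ are ordered and have $i\ne j$. Write $i\sim j$ if $i$ and $j$ lie in the same class, and set

$$c_{ij}=\begin{cases}1&\text{if } i\sim j,\\ x&\text{if exactly one of } i,j \text{ lies in } B_1,\\ y&\text{otherwise,}\end{cases}\qquad\qquad d_{ij}=\langle z_i,z_j\rangle-c_{ij}.$$

For $\cos\theta_1=x$ and $\cos\theta_2=y$, conditions (A1)–(A3) say exactly that every $d_{ij}$ is zero.

### A.1.1 Steps of Proof

**Step 1: Splitting the loss.** Let $p_{ij}=e^{c_{ij}-1}/H$ if $i\in B_1$, and $p_{ij}=e^{c_{ij}-1}/T$ otherwise. Let $q_{ij}=1/(N_k-1)$ if $i,j\in B_k$, and $q_{ij}=0$ if $i\not\sim j$. Then $\sum_jp_{ij}=\sum_jq_{ij}=1$ for each $i$. Substituting $\langle z_i,z_j\rangle=c_{ij}+d_{ij}$ into Eq. (1) gives

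$$\mathcal L_{\rm SC}(Z)=f(x,y)+\sum_i\Big(\log\sum_jp_{ij}e^{d_{ij}}-\sum_jq_{ij}d_{ij}\Big).$$

Adding and subtracting $\sum_{i,j}p_{ij}d_{ij}$, we obtain

$$\mathcal L_{\rm SC}(Z)-f(x,y)=\underbrace{\sum_i\Big(\log\sum_jp_{ij}e^{d_{ij}}-\sum_jp_{ij}d_{ij}\Big)}_{J}+\underbrace{\sum_{i\sim j}(p_{ij}-q_{ij})d_{ij}}_{W}+\underbrace{\sum_{i\not\sim j}p_{ij}d_{ij}}_{C}.\tag{7}$$

We examine the three terms.

- By Jensen's inequality, $J\ge0$, with equality only if $d_{ij}$ is independent of $j$ for each $i$.
- For $i\in B_k$, the $N_k-1$ weights $p_{ij}$ with $j\sim i$ are equal and sum to less than $1$. So these pairs have $p_{ij}<q_{ij}$, and they also have $d_{ij}\le0$. Thus $W\ge0$, with equality only if $d_{ij}=0$ whenever $i\sim j$.
- By Lemma 2 below, $C\ge0$ provided that

$$\phi(x)=0,\qquad\text{or}\qquad x=-1\ \text{ and }\ \phi(-1)\ge0.\tag{8}$$

**Step 2: Choosing the angle.** By Lemma 1 below, $\phi(0)>0$, while $\phi(-1/m)$ and $\phi(-1)$ have the signs of $\rho-1$ and $\rho-R$, respectively. These signs and the intermediate value theorem give an $x$ satisfying (8) in the following locations:

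| $\rho<1$ | $\rho=1$ | $1<\rho<R$ | $\rho\ge R$ |
|---|---|---|---|
| $-1/m<x<0$ | $x=-1/m$ | $-1<x<-1/m$ | $x=-1$ |

Set $\theta_1=\arccos x$ and $\theta_2=\arccos y$. Then Eq. (3) and Cases 1–4 hold, and Eq. (7) proves the bound (4).

**Step 3: Equality.** If equality holds in (4), then $J=W=0$. For each $i$, the errors $d_{ij}$ are then all equal, and one of them is zero because the class of $i$ has a second member. Hence every $d_{ij}$ vanishes. Conversely, if they all vanish, Eq. (7) gives equality.

Such a configuration exists. Choose a unit vector $v$ and a regular simplex $u_2,\dots,u_K$ in $v^\perp$, which is possible because $h-1\ge m-1$. Place class $1$ at $v$ and each class $k\ge2$ at $xv+\sqrt{1-x^2}\,u_k$. The inner products between classes are $x$ and $x^2-(1-x^2)/(m-1)=y$, as required.

Finally, this construction works for every $x'\in[-1,1]$ and has loss $f(x',y')$, with $y'$ given by Eq. (5). If that value is also a lower bound for the loss, the configuration is a minimizer, so (A3) gives $x'=x$. The angles are therefore unique. $\square$

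### A.1.2 Lemmas

**Lemma 1.** *We have $\phi(0)>0$, $\ \operatorname{sgn}\phi(-1/m)=\operatorname{sgn}(\rho-1)$, and $\operatorname{sgn}\phi(-1)=\operatorname{sgn}(\rho-R)$.*

*Proof.* The first claim is immediate from Eq. (6). For the others, fix $x$ and let $a_1=\rho a_2$ range over the positive reals. Since $Me^{x-1}\ge8e^{-2}>1$, the ratio $a_1/H$ is positive and increasing in $a_1$. So is $T$. Hence $\phi(x)$ strictly increases with $\rho$, and it suffices to find the value of $\rho$ at which it vanishes.

If $x=-1/m$ and $\rho=1$, then $y=x$ and $H=T$, so $\phi(x)=2a_2-2M/m=0$.

If $x=-1$, then $y=1$, $H=a_1-1+Me^{-2}$ and $T=M-1+a_1e^{-2}$. Therefore

$$H\phi(-1)=a_1(H+T)-2Me^2H=(1+e^{-2})a_1^2+b_1a_1-2M(M-e^2).$$

Since $M>e^2$, this quadratic has one positive root, and by Eq. (2) that root is $a_1=Ra_2$. $\square$

**Lemma 2.** *If $x$ satisfies (8), then $C\ge0$ for every configuration.*

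*Proof.* Let $\mu_k$ be the mean feature of class $k$, and let $\nu$ be the mean of all $M$ tail features. These vectors have norm at most $1$. By the Cauchy–Schwarz inequality, $t=\langle\mu_1,\nu\rangle$ satisfies $|t|\le\|\nu\|\le1$.

The errors $d_{ij}$ with $i\in B_1$ and $j\notin B_1$ sum to $a_1M(t-x)$, as do those in the opposite order.

Over pairs from two different tail classes, the inner products sum to $M^2\|\nu\|^2-\sum_{k\ge2}N_k^2\|\mu_k\|^2$. The targets $c_{ij}$ sum to $m(m-1)a_2^2y=M^2x^2-\sum_{k\ge2}N_k^2$. So these errors sum to

$$M^2\big(\|\nu\|^2-x^2\big)+\sum_{k\ge2}N_k^2\big(1-\|\mu_k\|^2\big)\ \ge\ M^2(t^2-x^2)\ \ge\ 2M^2x(t-x).\tag{9}$$

Inserting the weights $p_{ij}$ gives

$$C\ \ge\ e^{x-1}\Big(\frac1H+\frac1T\Big)a_1M(t-x)+\frac{e^{y-1}}T\,2M^2x(t-x)\ =\ \frac{Me^{x-1}}T\,\phi(x)\,(t-x).\tag{10}$$

Since $t\ge-1$, the right side is nonnegative under either alternative in (8). $\square$

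This completes the proof of Theorem 2.

## A.2 Proofs of Theorem 1 and Remark 2

*Theorem 1.* Take $\rho=1$ and $x=y=-1/m$. Then $H=T$ and $\phi(x)=0$. Steps 1 and 3 and Lemma 2 need only $N_k\ge2$, so they apply. The resulting bound $N\log H$ is the one stated. $\square$

*Remark 2.* Let $\rho<R$ and $x=\cos\theta_1$, so that $-1<x<0$ and $\phi(x)=0$. By the proof of Lemma 1, increasing $\rho$ makes $\phi(x)$ positive. Then either $\phi(-1)\ge0$ or $\phi$ has a zero in $(-1,x)$. In both cases (8) holds at a point of $[-1,x)$, which by uniqueness is the new value of $\cos\theta_1$. The claim about $\theta_2$ follows from Eq. (3). $\square$

## A.3 Proof of Proposition 1

Take $a_1=N_1$, $x=-1$, $y=1$, $H=a_1-1+Me^{-2}$ and $T=M-1+a_1e^{-2}$. The weights $p_{ij}$ then have row sums $1$, however the tail is divided into classes. The targets between different tail classes still sum to $M^2-\sum_{k\ge2}N_k^2$. Hence Step 1 and Lemma 2 hold as before.

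By the quadratic in Lemma 1, the stated threshold is equivalent to $\phi(-1)\ge0$. If it holds, the equality argument of Step 3 shows that the minimizers are exactly the antipodal configurations.

Suppose instead that $\phi(-1)<0$. Choose unit vectors $u,u'$ with $\langle u,u'\rangle=1-\varepsilon$, where $\varepsilon>0$ is small. Place class $2$ at $u$, the other tail classes at $u'$, and the head at $-\nu/\|\nu\|$. With $\lambda=N_2/M\in(0,1)$, we have

$$\|\nu\|^2=1-2\lambda(1-\lambda)\varepsilon,\qquad t+1=1-\|\nu\|=\lambda(1-\lambda)\varepsilon+O(\varepsilon^2).$$

Both $\langle\nu,u\rangle$ and $\langle\nu,u'\rangle$ are $1+O(\varepsilon)$, so every $d_{ij}$ is $O(\varepsilon)$ and $J=O(\varepsilon^2)$. Each class is a single point, so $W=0$. The first inequality in (9) is an equality, and the second loses only $M^2(t+1)^2=O(\varepsilon^2)$. Equations (7) and (10) now give

$$\mathcal L_{\rm SC}(Z)-(a_1\log H+M\log T)=\frac{Me^{-2}}T\,\phi(-1)\,\lambda(1-\lambda)\,\varepsilon+O(\varepsilon^2).$$

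This is negative for small $\varepsilon$. The subtracted quantity is the loss of an antipodal configuration, so such configurations are not minimizers. $\square$
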